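# The coherence cost of the quantum speedup in causal identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a $d$-dimensional quantum variable can be identified with an error probability that decays at rate $2\log d$, twice the classical value, even when the gate linking cause and effect is unknown. The known strategies maintain quantum coherence throughout the experiment. Here we determine the optimal rate when coherence lasts for only $T$ queries. Up to universal additive constants, it is $2\log\min\{T,d\}$ for identifying the effect of a variable and $\log\min\{T,d^2\}$ for detecting a causal link. The two tasks, which have equal rates under unlimited coherence, thus need quadratically different coherence times. The shorter time is attained by feeding outputs back into the unknown process, and cannot be attained by probing it in parallel. For a noisy quantum memory the same laws hold, with $T$ replaced by the number of memory qubits, up to corrections of order $\log\log d$.

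## Introduction

Chiribella and Ebler showed that causal hypotheses can be tested faster in quantum theory than in classical theory [1,2]. In their basic problem, a variable $A$ determines one of two variables, $B$ or $C$, through an unknown reversible gate, and the other variable is random. The probability of naming the wrong effect decays at rate $\log d$ for classical variables and at rate $2\log d$ for quantum variables. The same two rates govern the detection of a causal link. However, all the strategies of Ref. [1] that reach $2\log d$ end with a joint measurement on the outputs of all the queries.

How long must coherence last for the speedup to survive? One might expect a single query to be enough. The rate refers to arbitrarily long experiments, in which there is ample time to estimate the gate. Once the gate is known, testing one maximally entangled pair at a time achieves $2\log d$.

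Existing results do not decide the matter. Distinguishing a random unitary channel from a depolarizing one takes polynomially many queries in $d$ without a quantum memory, and a constant number with one [3,4]. Related bounds are known for purity testing with a small memory [5–7]. These results concern a constant error probability and leave the decay rate open. Error exponents have been studied for classical feed-forward [8] and for composite hypotheses [9], and limited or noisy memories have been studied for finitely many known processes [10–12]. To our knowledge, the best upper bound available for the causal problems has remained $2\log d$, whatever the coherence time.

Here we show that the expectation above is wrong. With a fixed coherence time, the rate is bounded by a constant independent of $d$, and so falls far below the classical rate when $d$ is large. We find the rates of both tasks, for every coherence time and dimension, up to universal additive constants. Our upper bounds rest on the Wehrl-type inequality of Lieb and Solovej [13]. The matching strategy for identifying the effect superposes two circuits, one of which is executed under only one of the two hypotheses.

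## Results

*Causal tests with a finite coherence time.* All variables have dimension $d\ge2$, and $\log$ is in base 2. In the *identification of the effect*, the unknown process from $A$ to $BC$ satisfies one of the hypotheses
$$
\mathsf H_1:\ \rho\mapsto U\rho U^\dagger\otimes I/d,\qquad
\mathsf H_2:\ \rho\mapsto I/d\otimes V\rho V^\dagger ,
$$
where $U$ and $V$ are fixed unknown unitaries. In the *detection of a link*, the output $C$ is absent, so that $\mathsf H_2$ is the completely depolarizing channel. The error probability $p_{\rm err}$ is the average of the two conditional errors, maximized over $U$ and $V$.

A strategy has *coherence time $T$* if its $N$ queries are divided into rounds of at most $T$ queries, and only classical information passes between rounds. Each round is an arbitrary experiment with finitely many outcomes, chosen on the basis of all earlier outcomes. It may use any reference system, any sequence of interventions, and even the indefinite orders considered in Ref. [1].

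The rate is $\liminf_{N\to\infty}-\frac1N\log p_{\rm err}$, with $p_{\rm err}$ minimized over these strategies. We denote it by $R_{\rm eff}(T)$ and $R_{\rm link}(T)$ for the two tasks. Both rates are at most $2\log d$ [1].

*Detecting a causal link.* For every $d\ge2$ and $T\ge1$,
$$
-3\ \le\ R_{\rm link}(T)-\log\min\{T,d^2\}\ \le\ 6 .\tag{1}
$$

The lower bound follows from the standard symmetry test [14]. In each round, send halves of $T$ maximally entangled pairs through the process and check whether the output pairs lie in their symmetric subspace. Answer $\mathsf H_1$ if every check succeeds. A check always succeeds under $\mathsf H_1$, while under $\mathsf H_2$ it succeeds with probability
$$
\binom{d^2+T-1}{T}d^{-2T}\le\left(\frac{2e}{\min\{T,d^2\}}\right)^T .
$$
This strategy learns nothing about the gate. The upper bound, proved in Methods, shows that learning can improve the rate by at most a constant.

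*Identifying the effect.* When the effect is promised to appear in one of two places, the rate grows twice as fast with $\log T$. For every $d\ge2$ and $T\ge1$,
$$
-21\ \le\ R_{\rm eff}(T)-2\log\min\{T,d\}\ \le\ 8 .\tag{2}
$$
The upper bound is proved in Methods and the lower bound in Appendix A. We have not optimized the constants. For large $d$, Eqs. (1) and (2) give the following coherence times.

| Target | Identifying the effect | Detecting a link |
|---|---|---|
| Classical rate $\log d$ | $\Theta(\sqrt d)$ | $\Theta(d)$ |
| Quantum rate $2\log d-O(1)$ | $\Theta(d)$ | $\Theta(d^2)$ |

*Working principle of the strategy.* Suppose that the input is maximally entangled with a reference $R$, and that we have a good guess for $V$. Finding $RC$ in the entangled state predicted by this guess is strong evidence for $\mathsf H_2$. It is not conclusive, because the same outcome has amplitude $1/d$ under $\mathsf H_1$. In that case the measurement teleports the random output $C$ into the input of $U$.

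The state produced by this accident can also be produced on purpose, and without knowing $U$, by feeding $C$ into the next query. We superpose the two circuits so that the misleading amplitude can be cancelled by interference. The superposition is controlled by a qubit whose state under $\mathsf H_2$ is exactly $|0\rangle$, so the feedback circuit runs only under $\mathsf H_1$. The resulting test never rejects $\mathsf H_1$ wrongly, yet it benefits from whatever has been learnt about $V$.

*Parallel rounds are not enough.* With unlimited coherence, a parallel strategy attains the optimal rate [1]. This fails for finite coherence time. If the queries within each round are made in parallel, then
$$
R^{\rm par}_{\rm eff}(T)\le\log d+\tfrac12\log T+7 ,\tag{3}
$$
even with arbitrary reference systems and classical adaptation between rounds (Appendix B). At $T=d$, sequential rounds reach $2\log d-O(1)$, whereas parallel rounds cannot exceed $\frac32\log d+7$. To come within a constant of the quantum rate, parallel rounds need $T$ of order $d^2$.

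*Noisy memories.* Now remove the division into rounds. Suppose instead that, between consecutive queries, all quantum information is stored in $M$ qubits. Each qubit is independently replaced by the maximally mixed state with probability $\epsilon\in(0,\frac12]$. Classical memory is unlimited, and all other operations, including error correction, are perfect. Then
$$
\begin{aligned}
2\log\min\{M/\log^2d,\ d\}-O(1)&\le R_{\rm eff}\le2\log\min\{M\log\tfrac1\epsilon,\ d\}+O(1),\\
\log\min\{M/\log^2d,\ d^2\}-O(1)&\le R_{\rm link}\le\log\min\{M\log\tfrac1\epsilon,\ d^2\}+O(1),
\end{aligned}\tag{4}
$$
with universal constants (Appendix C). The upper bounds hold for every $\epsilon$, and the lower bounds hold for $\epsilon$ below a universal threshold.

For example, identifying the effect of an $n$-qubit variable at the classical rate requires $\Omega(2^{n/2}/\log\frac1\epsilon)$ memory qubits. The requirement remains exponential even for $\epsilon=2^{-{\rm poly}(n)}$.

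## Discussion

The cost found here comes from the continuum of possible gates. If the gate belongs to a known finite set, such as the permutations, then $T=1$ already achieves $2\log d$. One tests $RB$ against the entangled state of one candidate gate, moves to the next candidate at the first failure, and answers $\mathsf H_2$ when no candidate remains. Under $\mathsf H_2$, an error requires all but a bounded number of tests to succeed, each with probability $d^{-2}$. For an arbitrary unitary, the candidates are never exhausted. The universality of the speedup is therefore what consumes coherence.

Two questions remain open. The first is the rate of parallel rounds for intermediate $T$, where we do not claim that Eq. (3) is tight. The second concerns a perfectly noiseless memory of $M$ qubits. Our strategies apply to it, but our upper bounds need $\epsilon>0$, although they deteriorate only as $\log\log\frac1\epsilon$.

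## Methods

*Symmetric subspaces.* Consider $t$ queries, and let $A,B,C$ denote $t$ copies of each variable. Identity factors are omitted. We use the Schur–Weyl decomposition $(\mathbb C^d)^{\otimes t}=\bigoplus_\lambda\mathcal R_\lambda\otimes\mathcal M_\lambda$, with projectors $\Pi_\lambda$ and dimensions $d_\lambda=\dim\mathcal R_\lambda$ and $m_\lambda=\dim\mathcal M_\lambda$. The hook formulas [15] give
$$
\frac{d_\lambda}{m_\lambda}=\frac1{t!}\prod_{(i,j)\in\lambda}(d-i+j).\tag{5}
$$
A column of height $h\le d$ contributes at least $(d!)^{h/d}\ge(d/e)^h$ to the product. There are at most $2^{t-1}$ diagrams, and $2^{t-1}t!\le t^t$. Hence
$$
\kappa:=\sum_\lambda\frac{m_\lambda}{d_\lambda}\le\left(\frac{et}{d}\right)^t .\tag{6}
$$

Let $P_{AB}$ project on the vectors invariant under permutations of the $t$ pairs $A_iB_i$. It forces $A$ and $B$ to have the same diagram $\lambda$, and projects their multiplicity spaces on the maximally entangled state $\Phi^\lambda$. Since $\Phi^\lambda_{AB}\Phi^\lambda_{AC}\Phi^\lambda_{AB}=m_\lambda^{-2}\Phi^\lambda_{AB}$, we have
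$$
P_{AB}P_{AC}P_{AB}=\sum_\lambda m_\lambda^{-2}\,P_{AB}\Pi^B_\lambda\Pi^C_\lambda .\tag{7}
$$

For a matrix $X$, put $|X\rangle\!\rangle=\sum_a|a\rangle\otimes X|a\rangle$ and $J_X=(|X\rangle\!\rangle\langle\!\langle X|)^{\otimes t}$. Let $J$ be the Haar average of $J_U$. Schur's lemma and the condition $\operatorname{Tr}_AJ=I$ give
$$
J^{AB}=\sum_\lambda\frac{m_\lambda}{d_\lambda}P_{AB}\Pi_\lambda^B\le\kappa P_{AB}.\tag{8}
$$

*Geometric means of probabilities.* A round of $t$ queries is described by positive operators $W_y$. Their sum $W$ satisfies $\operatorname{Tr}[WZ]=1$ for the Choi operator $Z$ of every no-signalling channel [1]. For an arbitrary matrix $X$, define
$$
p_X(y)=d^{-t}\operatorname{Tr}[W_yJ_X^{AB}],\qquad q_X(y)=d^{-t}\operatorname{Tr}[W_yJ_X^{AC}] .
$$
For link detection, use instead $p_X(y)=\operatorname{Tr}[W_yJ_X]$ and $q_X(y)=d^{-t}\operatorname{Tr}W_y$. When $X$ is unitary, these are the outcome probabilities under the two hypotheses. We denote their Haar averages by $\langle p(y)\rangle$ and $\langle q(y)\rangle$.

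Given a random matrix $X$ with operator norm $\|X\|\le1$, define
$$
\bar p(y)=\exp\mathbb E\ln p_X(y),\qquad\bar q(y)=\exp\mathbb E\ln q_X(y).
$$
Unlike ordinary averages, geometric means factorize over the rounds of an adaptive strategy. For a record $x=(y_1,\dots,y_n)$ we have $\bar p(x)=\prod_k\bar p(y_k)$, where each factor refers to the round selected by the preceding outcomes. This device is familiar from the study of products of linear forms [16].

**Proposition 1.** *Every strategy satisfies $2p_{\rm err}\ge\sum_x\min\{\bar p(x),\bar q(x)\}$. In every round, $\sum_y\bar p(y)\le1$ and $\sum_y\bar q(y)\le1$.*

*Proof.* For a set $E$ of records, $p_X(E)=\sum_{x\in E}\prod_kp_X(y_k)$ is a sum of squared moduli of polynomials in the entries of $X$. Write $X=U_1\operatorname{diag}(z_1,\dots,z_d)U_2$ with $U_1,U_2$ unitary, and apply the maximum principle to each $z_i$ in the unit disc. This gives $p_X(E)\le\max_Up_U(E)$. By Jensen's inequality, $\sum_{x\in E}\bar p(x)\le\max_Up_U(E)$, and likewise for $q$.

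The first claim follows by applying these inequalities to the two sets of records that lead to a wrong answer. The second follows by applying them to all the outcomes of one round. ∎

We need the following theorem of Lieb and Solovej [13]. Let $f$ be concave on $[0,1]$, and let $\psi$ be a uniformly random unit vector in $\mathbb C^D$. Among density matrices $\sigma$ on the symmetric subspace of $(\mathbb C^D)^{\otimes t}$, the quantity $\mathbb Ef(\langle\psi^{\otimes t}|\sigma|\psi^{\otimes t}\rangle)$ is minimized by the states $|\phi\rangle\langle\phi|^{\otimes t}$.

**Proposition 2.** *Let $X=G/\|G\|$, where $G$ has independent standard complex Gaussian entries. Every outcome of a round of $t$ queries satisfies*
$$
\bar p(y)\ge(39t)^{-t}\langle p(y)\rangle,\qquad\bar q(y)\ge(39t)^{-t}\langle q(y)\rangle .
$$

*Proof.* Apply the theorem with $D=d^2$ and $f(u)=\ln(u+\delta)$, and let $\delta\to0$. The length and direction of $|G\rangle\!\rangle$ are independent, and the direction is uniform. Hence every positive operator $Z$ on $AB$ satisfies
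$$
\mathbb E\ln\operatorname{Tr}[ZJ_G]\ge\ln\operatorname{Tr}[ZP_{AB}]+\mathbb E\ln|G_{11}|^{2t}=\ln\operatorname{Tr}[ZP_{AB}]-\gamma t,
$$
where $\gamma$ is Euler's constant.

A real standard Gaussian $d\times d$ matrix has expected norm at most $2\sqrt d$ [17]. Thus $\mathbb E\|G\|\le\sqrt{8d}$, and $\mathbb E\ln\|G\|^2\le\ln(8d)$. Using Eqs. (6) and (8), we obtain
$$
\exp\mathbb E\ln\operatorname{Tr}[ZJ_X]\ge\frac{\operatorname{Tr}[ZJ]}{(8e^\gamma d)^t\,\kappa}\ge\frac{\operatorname{Tr}[ZJ]}{(8e^{1+\gamma}t)^t}.
$$
Since $8e^{1+\gamma}<39$, the claim for $p$ follows. The claim for $q$ follows by exchanging $B$ and $C$, and is trivial for link detection. ∎

*The error of a single round.* For the identification of the effect, we first note that
$$
\operatorname{Tr}[WJ_U^{AB}J_V^{AC}]=1\qquad\text{for all unitaries }U,V.\tag{9}
$$
Indeed, $J_U^{AB}J_V^{AC}=z^{\otimes t}$ for an operator $z$ with $\operatorname{Tr}_{BC}z=I$. Every such $z$ is a complex linear combination of Choi operators of channels, with coefficients summing to one. Expanding $z^{\otimes t}$ proves Eq. (9). Identities of this kind were used for pairs of known channels in Ref. [18].

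**Proposition 3.** *In the identification of the effect, every round of $t$ queries satisfies*
$$
\sum_y\min\{\langle p(y)\rangle,\langle q(y)\rangle\}\ge\tfrac12(et)^{-t}.
$$

*Proof.* Write $J_1=J^{AB}$ and $J_2=J^{AC}$. By Eqs. (7) and (8),
$$
J_1J_2J_1=\sum_\lambda d_\lambda^{-2}J_1\Pi_\lambda^B\Pi_\lambda^C\le J^{AB}\otimes\xi_C,\qquad\xi=\sum_\lambda d_\lambda^{-2}\Pi_\lambda .
$$
Since $\operatorname{Tr}\xi=\kappa$, the operator $J^{AB}\otimes\xi/\kappa$ is the Choi operator of a no-signalling channel. Therefore $\operatorname{Tr}[WJ_1J_2J_1]\le\kappa$, and similarly $\operatorname{Tr}[WJ_2J_1J_2]\le\kappa$.

Let $W'$ be the sum of the $W_y$ with $\langle p(y)\rangle\ge\langle q(y)\rangle$, and let $W''=W-W'$. Put $a=\operatorname{Tr}[W'J_2]$ and $b=\operatorname{Tr}[W''J_1]$, so that the sum in the statement is $(a+b)/d^t$. Averaging Eq. (9) and applying the Cauchy–Schwarz inequality gives
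$$
1\le|\operatorname{Tr}[W'J_1J_2]|+|\operatorname{Tr}[W''J_1J_2]|\le\sqrt{\kappa a}+\sqrt{\kappa b}\le\sqrt{2\kappa(a+b)} .
$$
The claim follows from Eq. (6). ∎

*Upper bounds on the rates.* Suppose that every round of $t\le T$ queries satisfies $\sum_y\min\{\bar p(y),\bar q(y)\}\ge K^{-t}$. The minimum of two products is at least the product of the minima. Summing backwards from the last round, Proposition 1 then gives $2p_{\rm err}\ge K^{-N}$.

For the identification of the effect, Propositions 2 and 3 allow $K=78eT^2<2^8T^2$. For link detection, Eqs. (6) and (8) give $\bar q(y)\ge(et)^{-t}\langle p(y)\rangle$, so Proposition 2 allows $K=39T$. Together with the limit $2\log d$, this proves the upper bounds in Eqs. (1) and (2).

## Appendix A: A sequential strategy for identifying the effect

Fix an integer $t$ with $2^{10}\le t\le d$. Let $|V\rangle=|V\rangle\!\rangle/\sqrt d$, and let $|\Phi\rangle=|I\rangle\!\rangle/\sqrt d$.

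**Lemma 1.** *Let $\rho=\int|V\rangle\langle V|\,d\nu(V)$, where $\nu$ is any probability measure on the unitary group. There is a sequential round with at most $t(1+2.1/\log t)$ queries and with outcomes "1", "2", and $y$ in a finite set, having the following properties.*

1. *The outcome "2" never occurs under $\mathsf H_1$, and "1" never occurs under $\mathsf H_2$.*
2. *Under $\mathsf H_2$, the outcome $y$ has probability at most $c_y|\langle\ell_y|V\rangle|^{2t}$, where the numbers $c_y>0$ and nonzero vectors $\ell_y$ satisfy*
$$
\sum_yc_y\langle\ell_y|\rho|\ell_y\rangle^t\le(20e/t^2)^t .\tag{A1}
$$

*The round stores $O(t\log d)$ qubits.*

The proof takes five steps.

*Step 1: the control qubit.* Set $j=\lceil2t/\log t\rceil$. Since $j\le d$, all diagrams with $j$ boxes occur, and $\sum_\lambda m_\lambda^2=j!$. Hence some diagram $\lambda$ has multiplicity $m$ with
$$
m^2\ge j!/2^j\ge(j/2e)^j\ge2^{t+2}.
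$$
The last inequality uses $\log(e\log t)\le0.48\log t$ for $t\ge2^{10}$.

As in Ref. [1], probe $j$ queries with an input in the sector $\lambda$ whose multiplicity space is maximally entangled with a reference $R$. Measure the diagrams of $B$ and $C$. If that of $B$ differs from $\lambda$, output "2". Otherwise, if that of $C$ differs from $\lambda$, output "1". If both equal $\lambda$, discard the representation spaces.

Under $\mathsf H_i$, the remaining state is $K_iK_i^\dagger/m$, where
$$
K_1|v\rangle=|\Phi^\lambda\rangle_{RB}|v\rangle_C,\qquad K_2|v\rangle=|\Phi^\lambda\rangle_{RC}|v\rangle_B,\qquad K_2^\dagger K_1=I/m .
$$
The isometries $K_2$ and $(K_1-K_2/m)/\sqrt{1-m^{-2}}$ have orthogonal ranges. Identify them with $|0\rangle\otimes I$ and $|1\rangle\otimes I$, and discard the second factor. This leaves a qubit in the state
$$
m^{-1}|0\rangle+\sqrt{1-m^{-2}}\,|1\rangle\quad\text{under }\mathsf H_1,\qquad|0\rangle\quad\text{under }\mathsf H_2 .
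$$
The idea of compressing outputs into two pure states that steer later probes is due to Duan, Feng and Ying [19]; see also Ref. [12].

*Step 2: the superposition of circuits.* Introduce fresh $d$-dimensional references $R_1,\dots,R_t$. On one pair $RC$, define
$$
\Omega=\tfrac12(I+d^2\rho),\qquad\Theta=tI+d^2\rho .
$$
Since $\operatorname{Tr}_R\Omega=dI$, the map $Y|c\rangle=\Omega^{1/2}_{RC}|\Phi\rangle_{RA}|c\rangle_C$ is an isometry from $C$ to $RCA$. Make $t+1$ further queries, with the interventions controlled by the qubit.

- If the control is $|0\rangle$, query $i\le t$ receives half of the state $|\Phi\rangle_{R_iA}$. Query $t+1$ receives a fixed state $|a_0\rangle$.
- If the control is $|1\rangle$, query 1 receives $|a_0\rangle$. After query $i\le t$, apply $Y$ to $C_i$, keep $R_iC_i$, and send $A$ into query $i+1$. At the end, shift the $B$ registers cyclically, moving $B_{i+1}$ to $B_i$.

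Then discard $B_{t+1}$ and $C_{t+1}$. Under $\mathsf H_1$, these systems are in the state $U|a_0\rangle\langle a_0|U^\dagger\otimes I/d$, uncorrelated with everything else, so discarding them preserves the superposition.

Under $\mathsf H_1$, each $C_i$ can be regarded as emitted in a random basis state $|c_i\rangle$. The final state is then a mixture of vectors
$$
m^{-1}|0\rangle|v\rangle+\sqrt{1-m^{-2}}\,|1\rangle(\Omega^{1/2})^{\otimes t}|v\rangle,\tag{A2}
$$
with $|v\rangle=|U\rangle^{\otimes t}_{RB}|c_1\dots c_t\rangle_C$. Let $\Pi$ project on the space of all vectors (A2) with $P_{RB}v=v$. The final state under $\mathsf H_1$ lies in this space for every $U$.

Under $\mathsf H_2$, the final state is
$$
|0\rangle\langle0|\otimes|V\rangle\langle V|^{\otimes t}_{RC}\otimes I_B/d^t.\tag{A3}
$$
It lies in the range of the isometry $\iota:h\mapsto|0\rangle|h\rangle$, defined on the vectors with $P_{RC}h=h$.

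*Step 3: the overlap of the two spaces.* For a subset $S\subseteq\{1,\dots,t\}$, a superscript $S$ indicates an operator built from the systems with indices in $S$. Define positive definite operators on $B$ by
$$
\omega_S=t^{|S|}\sum_{\lambda}m_\lambda^{-2}\,\Pi_\lambda^{B,S},\qquad\omega=\sum_S\omega_S ,
$$
where $\lambda$ has $|S|$ boxes and $\omega_\emptyset=I$. Let $F$ be the restriction of $e^{-1}(\Theta^{-1})^{\otimes t}\otimes\omega$ to the range of $P_{RC}$. We claim that
$$
\iota^\dagger\Pi\iota\le F\le I .\tag{A4}
$$
The second inequality follows from $\Theta\ge tI$ and $\|\omega\|\le(1+t)^t\le e\,t^t$.

For the first, put $Z_S=(d^2\rho)^{\otimes S^c}\otimes t^{|S|}P^S_{RC}$. The positive operator $\sum_SZ_S$ is permutation invariant, so it commutes with $P_{RC}$. Since $P_{RC}P_{RC}^S=P_{RC}$, expanding $\Theta^{\otimes t}$ gives
$$
P_{RC}\Theta^{\otimes t}=P_{RC}\sum_SZ_S\le\sum_SZ_S .
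$$
Moreover, $\omega^{-1}\le\omega_S^{-1}$ for each $S$, and Eq. (7) gives
$$
P^S_{RB}\big(t^{|S|}P^S_{RC}\otimes\omega_S^{-1}\big)P^S_{RB}\le I.
$$
If $P_{RB}v=v$, then also $P^S_{RB}v=v$, and therefore
$$
\begin{aligned}
\langle v|P_{RC}\Theta^{\otimes t}\otimes\omega^{-1}|v\rangle
&\le\sum_S\langle v|Z_S\otimes\omega_S^{-1}|v\rangle\\
&\le\sum_S\langle v|(d^2\rho)^{\otimes S^c}|v\rangle
=2^t\langle v|\Omega^{\otimes t}|v\rangle .
\end{aligned}
$$
For $h$ with $P_{RC}h=h$, the Cauchy–Schwarz inequality now yields
$$
|\langle v|h\rangle|^2\le e\,2^t\langle v|\Omega^{\otimes t}|v\rangle\langle h|F|h\rangle .
$$
The vector (A2) has squared norm at least $(1-m^{-2})\langle v|\Omega^{\otimes t}|v\rangle$. Hence
$$
\|\Pi\iota h\|^2\le\sup_v\frac{|\langle v|h\rangle|^2}{(m^2-1)\langle v|\Omega^{\otimes t}|v\rangle}\le\frac{e\,2^t}{m^2-1}\langle h|F|h\rangle\le\langle h|F|h\rangle,
$$
which proves Eq. (A4).

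*Step 4: the measurement.* The symmetric projector is proportional to the uniform average of $|\phi\rangle\langle\phi|^{\otimes t}$. By Carathéodory's theorem, it is a finite sum $\sum_ya_y|\phi_y\rangle\langle\phi_y|^{\otimes t}$ with $a_y>0$. Setting $\ell_y=\Theta^{-1/2}\phi_y$, we obtain
$$
F=\sum_yF_y,\qquad F_y=e^{-1}a_y|\ell_y\rangle\langle\ell_y|^{\otimes t}\otimes\omega .
$$
We now extend these operators to a measurement on the whole space.

By Eq. (A4), the operator $D=(I-\Pi)\iota$ satisfies $D^\dagger D\ge I-F\ge0$. Thus there is a contraction $Q$ with $QD=(I-F)^{1/2}$. Define
$$
E_2=(I-\Pi)Q^\dagger Q(I-\Pi).
$$
Then $0\le E_2\le I$, $E_2\Pi=0$, and $\iota^\dagger(I-E_2)\iota=F$. Next define
$$
L=(I-E_2)\,\iota F^{-1},\qquad E_y=LF_yL^\dagger,\qquad E_1=I-E_2-LFL^\dagger .
$$
The operator $\Gamma=(I-E_2)^{1/2}\iota F^{-1/2}$ is an isometry, so
$$
E_1=(I-E_2)^{1/2}(I-\Gamma\Gamma^\dagger)(I-E_2)^{1/2}\ge0.
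$$
Hence $E_1$, $E_2$ and the $E_y$ form a measurement. It satisfies $E_2\Pi=0$, $\iota^\dagger E_1\iota=0$ and $\iota^\dagger E_y\iota=F_y$. This proves property 1. By Eq. (A3), it also gives the probability bound in property 2, with $c_y=a_y\operatorname{Tr}\omega/d^t$.

*Step 5: the estimate.* For diagrams with $k\le d$ boxes, Eq. (5) gives $d_\lambda/m_\lambda\le(2d)^k/k!$. There are at most $2^k$ such diagrams, so
$$
\frac{\operatorname{Tr}\omega}{d^t}=\sum_{k=0}^t\binom tk\frac{t^k}{d^k}\sum_{\lambda}\frac{d_\lambda}{m_\lambda}\le\sum_{k=0}^t\binom tk4^k\frac{t^k}{k!}\le(5e)^t .
$$

Let $\sigma=\rho\Theta^{-1}$. Its eigenvalues $\sigma_i$ are at most $d^{-2}\le t^{-2}$, and their sum is at most $1/t$. The quantity $\sum_ya_y\langle\ell_y|\rho|\ell_y\rangle^t$ is the trace of $\sigma^{\otimes t}$ on the symmetric subspace. This trace is the coefficient of $z^t$ in $\prod_i(1-z\sigma_i)^{-1}$.

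Evaluate the product at $z=t^2/2$, using $(1-u)^{-1}\le4^u$ for $0\le u\le\frac12$. The coefficient is then at most $(2/t^2)^t4^{t/2}=(4/t^2)^t$, which proves Eq. (A1). Finally, the number of queries is $j+t+1\le t(1+2.1/\log t)$, and the systems stored are $O(t)$ qudits and one qubit. ∎

*Combining the rounds.* We adapt $\nu$ by a multiplicative update, in the spirit of Cover's universal portfolios [20]. Start with the Haar measure. After an outcome $y$, multiply the density of $\nu$ by
$$
g_y(V)=\frac12+\frac{|\langle\ell_y|V\rangle|^2}{2\langle\ell_y|\rho|\ell_y\rangle}.
$$
The density remains positive, so $\rho$ remains invertible. It also remains normalized, because $\int g_y\,d\nu=1$. Under $\mathsf H_2$, Lemma 1 gives
$$
q_V(y)\le b_y\,g_y(V)^t,\qquad\sum_yb_y\le\beta:=(40e/t^2)^t,\tag{A5}
$$
where $b_y=2^tc_y\langle\ell_y|\rho|\ell_y\rangle^t$ does not depend on $V$.

After at most $n$ updates, the density is a sum of squared moduli of polynomials of degree at most $n$ in the entries of $V$. These polynomials form a translation-invariant space of functions on the unitary group, of dimension at most $(n+1)^{d^2}$. For an orthonormal basis $\{f_i\}$ of this space, $\sum_i|f_i|^2$ is constant and equals the dimension. Thus every $f$ in the space satisfies $|f(V)|^2\le(n+1)^{d^2}\int|f|^2$. Since the density is normalized,
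$$
\prod_kg_{y_k}(V)\le(n+1)^{d^2}\qquad\text{for every record and every }V.\tag{A6}
$$

Run $n$ rounds, and answer $\mathsf H_2$ if and only if some round outputs "2". Under $\mathsf H_1$ there is no error. Under $\mathsf H_2$, Eqs. (A5) and (A6) bound the error by $(n+1)^{td^2}\beta^n$, uniformly in $V$. The rate is therefore at least
$$
\frac{2\log t-\log(40e)}{1+2.1/\log t}\ge2\log t-11 .
$$

Given $T$, choose $t=\min\{d,\lfloor0.8T\rfloor\}$. If $t\ge2^{10}$, a round has at most $1.21t\le T$ queries, and the rate is at least $2\log\min\{T,d\}-12$. Otherwise $2\log\min\{T,d\}<21$, and there is nothing to prove. This establishes the lower bound in Eq. (2).

## Appendix B: The limit on parallel rounds

Here we prove Eq. (3). A parallel round has $W=\varrho_A\otimes I_{BC}$ for some density matrix $\varrho$.

*Step 1: the random matrix.* We use $X=(I+X')/2$ with $X'=G/\|G\|$. The distribution of $X'$ is invariant under multiplication by a phase. For $|z|=1$, homogeneity gives $p_{I+zX'}=p_{\bar zI+X'}$. The logarithms of the two sides are subharmonic in $z$, so their averages over the circle are at least their values at $z=0$. Together with Proposition 2, this gives
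$$
\bar p(y)\ge4^{-t}\max\{p_I(y),\,(39t)^{-t}\langle p(y)\rangle\},\tag{B1}
$$
and likewise for $q$.

*Step 2: one round.* We show that there is a number $\Lambda$, depending only on $d$ and $T$, such that
$$
\sum_{y\in\mathsf Y}\bar p(y)^s\,\bar q(y)^{1-s}\ge K^{-t}\qquad\text{for all }s\in(0,1).\tag{B2}
$$
Here $K=100\,d\sqrt T$, and $\mathsf Y$ consists of the outcomes with $\bar p,\bar q>0$ and $|\ln(\bar p/\bar q)|\le\Lambda$. By symmetry, we may assume $s\le\frac12$.

Let $J'$ be either $J_I^{AB}$ or $J^{AB}$, and put
$$
u(y)=d^{-t}\operatorname{Tr}[W_yJ'J_I^{AC}J'] .
$$
This function has three properties.

- The operator $J'^{1/2}J_I^{AC}J'^{1/2}$ has norm $\|\operatorname{Tr}_AJ'\|=1$. Hence $u\le p_I$ for the first choice of $J'$, and $u\le\langle p\rangle$ for the second.
- Because the round is parallel, $\sum_yu(y)=d^{-t}\operatorname{Tr}_{AB}[\varrho J'^2]\le d^{-t}\|J'\|$. This is at most $\mu$, where $\mu=1$ for the first choice and $\mu=(et/d^2)^t$ for the second.
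- By Eq. (9) and the Cauchy–Schwarz inequality, $\sum_y\sqrt{u(y)q_I(y)}\ge d^{-t}$.

An outcome outside $\mathsf Y$ has $\bar q\le e^{-\Lambda}\bar p$ or $\bar p\le e^{-\Lambda}\bar q$. By Eq. (B1) and Proposition 1, outcomes of the first kind have total $q_I$-weight at most $4^te^{-\Lambda}$. Those of the second kind have total $u$-weight at most $(156t)^te^{-\Lambda}$. Since $u$ and $q_I$ each sum to at most one, a sufficiently large $\Lambda$ ensures $\sum_{\mathsf Y}\sqrt{uq_I}\ge d^{-t}/2$.

Hölder's inequality gives
$$
\Big(\sum_{\mathsf Y}\sqrt{uq_I}\Big)^{2(1-s)}\le\mu^{1-2s}\sum_{\mathsf Y}u^sq_I^{1-s}.
$$
Using Eq. (B1) with each choice of $J'$, we obtain
$$
\sum_{\mathsf Y}\bar p^{\,s}\bar q^{\,1-s}\ge4^{-t-1}\max\left\{d^{-2t(1-s)},\ d^{-2ts}(39t)^{-t(1-s)}\right\}.
$$
The maximum is at least the geometric mean of the two terms, which is at least $(d\sqrt{39t})^{-t}$. Since $16\sqrt{39}<100$, Eq. (B2) follows.

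*Step 3: many rounds.* Keep only the records whose outcomes all lie in the corresponding sets $\mathsf Y$. For a partial record $x$, define
$$
r=\ln\frac{\bar p(x)}{\bar q(x)},\qquad f(r)=\tfrac12\sqrt{r^2+N},\qquad\Psi(x)=\sqrt{\bar p(x)\bar q(x)}\;e^{-f(r)} .
$$
Then $\Psi\le\min\{\bar p,\bar q\}$, and the empty record has $\Psi=e^{-\sqrt N/2}$.

Since $f''\le1/(2\sqrt N)$, Taylor's theorem gives
$$
\Psi(xy)\ge\Psi(x)\,\bar p(y)^s\,\bar q(y)^{1-s}\,e^{-\Lambda^2/(4\sqrt N)},\qquad s=\tfrac12-f'(r)\in(0,1).
$$
Sum over $y\in\mathsf Y$ using Eq. (B2), and iterate over at most $N$ rounds. Proposition 1 then yields $2p_{\rm err}\ge K^{-N}e^{-O(\sqrt N)}$, which proves Eq. (3).

## Appendix C: Noisy memories

*Upper bounds.* Set $T=\lceil M\log\frac1\epsilon\rceil$. Consider the event that all $M$ qubits are depolarized at every $T$-th storage step. Whatever the hypothesis, this event has probability at least $\epsilon^{MN/T}\ge2^{-N}$. Conditionally on it, the strategy has coherence time $T$. Hence the rates exceed $R_{\rm eff}(T)$ and $R_{\rm link}(T)$ by at most one, which gives the upper bounds in Eq. (4).

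*Lower bounds.* For some $c>0$ and all sufficiently large $M$, there is a code on $M$ qubits that stores at least $cM$ qubits and corrects any $cM$ errors [21]. For $\epsilon$ below a universal threshold, a storage step has more than $cM$ errors with probability at most $2^M\epsilon^{cM}\le2^{-M}$.

Take $t=\min\{d,\lfloor c'M/\log^2d\rfloor\}$, with $c'$ a small universal constant. We may assume $t\ge2^{10}$, since otherwise the bound is trivial. The round of Lemma 1 then fits in the code.

Call a round *faulty* if one of its storage steps has more than $cM$ errors. Rounds are faulty independently, each with probability $\eta\le2t\,2^{-M}$. For small enough $c'$, this gives $\eta\le t^{-2t\log t}\le\beta$.

Run $n$ rounds, updating $\nu$ after each outcome of type $y$. Answer $\mathsf H_2$ if at least $n/\log t$ rounds output "2". Under $\mathsf H_1$, only faulty rounds can output "2", so the error is at most
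$$
2^n\eta^{n/\log t}\le2^nt^{-2tn}.
$$

Under $\mathsf H_2$, an error requires fewer than $n/\log t$ outcomes "2". Fix the set of faulty rounds, say of size $k$, and the set of non-faulty rounds that output "2". There are at most $3^n$ choices. Equation (A5) applies to all the remaining rounds, of which there are at least $n-k-n/\log t$. Since every update factor is at least $\frac12$, Eq. (A6) bounds the product of the factors from these rounds by $2^n(n+1)^{d^2}$.

Using $\eta^k\le\beta^k$, the error under $\mathsf H_2$ is at most
$$
3^n\,2^{tn}\,(n+1)^{td^2}\,\beta^{\,n(1-1/\log t)} .
$$
Each round has at most $t(1+2.1/\log t)$ queries, so both errors decay at rate at least $2\log t-O(1)$.

For link detection, use the symmetry test with $t=\min\{d^2,\lfloor c'M/\log^2d\rfloor\}$, and count a failed check as the outcome "2". The same argument applies, without updates and with $\beta=(2e/t)^t$. It gives the rate $\log t-O(1)$ and completes the proof of Eq. (4).
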